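# The Choice of Normalization Determines the Rate of the Lasso with Dichotomized Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary features are usually scaled by a power $(q-q^2)^\delta$ of their variance before a lasso is fitted, where $q$ is the proportion of ones. For orthogonal features, $\delta$ is known to trade bias against variance. We solve this trade-off in a design that is far from orthogonal: the indicators of all intervals of an ordered variable. For every $\delta\ge0$, every sample size $n$, and every number $k$ of constant pieces in the signal, we find the worst-case prediction risk up to constants. Standardization ($\delta=1/2$) attains the minimax rate $k\log(en/k)$ and satisfies the oracle inequality of best subset selection, with no condition on the spacing, signs, or sizes of the effects. Every other $\delta$ loses a power of $n/k$ under any tuning, and variance scaling is inconsistent. We extend the positive result to many variables and to interactions. For interactions, the error is polylogarithmic in $n$ for every fixed $k$, with a constant that is necessarily exponential in $k$.

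## 1 Introduction

Many regression methods turn ordered variables into binary features and then solve a lasso problem (Tibshirani, 1996),
$$
\operatorname*{minimize}_{\beta_0,\beta}\ \tfrac12\|y-\beta_0-X\beta\|^2+\lambda_1\sum_j s_j|\beta_j| ,
$$
where $s_j$ is the scale by which feature $j$ is normalized. Examples include the fused lasso (Mammen and van de Geer, 1997; Tibshirani et al., 2005), rule ensembles (Friedman and Popescu, 2008), and the highly adaptive lasso (Benkeser and van der Laan, 2016). All three leave the binary features unscaled.

Larsson and Wallin (2025) studied the family $s_j=(q_j-q_j^2)^\delta$, where the *class balance* $q_j$ is the proportion of ones. For orthogonal features, they showed that $\delta=1$ makes the noiseless lasso estimate independent of class balance, while inflating the variance under noise. They also proposed scaling an interaction by the product of the scales of its factors. Their results on the estimator under correlation are empirical, and they leave the choice of $\delta$ to tuning.

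We determine the right $\delta$ when the features are the indicators of all intervals of a variable. These features cover every class balance, their correlations come arbitrarily close to one, and triples of them are linearly dependent. No scaling gives them a restricted eigenvalue, so the rescaling theory of Kelner et al. (2024) does not apply. The results of Chandrasekaran et al. (2025) allow any design, but they need a random support and give a slow rate.

Without scaling, the estimator is a fused lasso, whose behavior is well understood. It has fast rates when the jumps of the signal are well separated (Dalalyan et al., 2017; Guntuboyina et al., 2020). Its worst-case squared error is nevertheless at least of order $\sqrt{kn}$, up to logarithms (Fan and Guan, 2018), whereas the minimax rate for $k\ge3$ is $k\log(en/k)$ (Gao et al., 2020). That rate is attained by non-convex $\ell_0$ penalization. We show that the gap is an effect of normalization.

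Our contributions are the following.

1. We find the worst-case risk for every $\delta$, $n$, and $k$ (Section 3.1 and Table 1). Only $\delta=1/2$ is minimax. The lower bounds hold even if the penalty level is chosen using the true signal.
2. We show that the standardized lasso satisfies the oracle inequality of best subset selection, with leading constant one, for every signal (Section 3.2).
3. With many variables, we obtain the fast rate under a condition on the dependence *between* variables only (Section 3.3).
4. For interactions of any order, we show that scaling by the product of standard deviations gives a nearly parametric rate for every piecewise constant signal with a fixed number of pieces. We also show that the constant must grow exponentially with the number of cuts (Section 3.4).

**Table 1.** Order of the worst-case squared prediction error, in units of $\sigma^2$.

| $\delta$ | Normalization | Error |
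|---|---|---|
| $0$ | none, min–max, max–abs | $\sqrt{kn}$ |
| $1/4$ | | $k^{2/3}n^{1/3}$ |
| $1/2$ | standardization | $k\log(en/k)$ |
| $3/4$ | | $\sqrt{kn}\,\log(en/k)$ |
| $1$ | variance scaling | $n$ |

## 2 Normalization

We observe $y=f^*+\varepsilon\in\mathbb R^n$, where $n\ge 2$ and $\varepsilon\sim\operatorname{Normal}(0,\sigma^2I)$. Until Section 3.3 there is a single ordered variable, and the observations are sorted by it.

**Definition 1 (Interval features).** For $0\le a<b\le n$ with $b-a<n$, let $x_{ab}\in\{0,1\}^n$ be the indicator of $\{a+1,\dots,b\}$. Its class balance is $q_{ab}=(b-a)/n$.

These features are the dichotomized versions of the variable together with their products.

**Definition 2 (Normalized lasso).** For $\delta,\lambda\ge0$, let $\hat f_\lambda$ be the vector of fitted values from
$$
\operatorname*{minimize}_{\beta_0,\beta}\ \tfrac12\Big\|y-\beta_0-\sum_{a<b}\beta_{ab}x_{ab}\Big\|^2+\lambda\sum_{a<b}\big(n(q_{ab}-q_{ab}^2)\big)^\delta|\beta_{ab}|. \tag{1}
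$$

This is the ordinary lasso with scales $(q-q^2)^\delta$ and penalty level $\lambda n^\delta$, written in the coefficients of the original features. The coefficients need not be unique, but the fitted values are.

We write $N(f)$ for the least value of the last sum in (1) over all representations $f=\beta_0+X\beta$. Then $\hat f_\lambda$ minimizes $\frac12\|y-f\|^2+\lambda N(f)$. For $\delta=0$, $N(f)$ is half the total variation of $f$ around a cycle, so (1) is a fused lasso.

Let $\mathcal F_k$ be the set of vectors with at most $k$ constant pieces. A model with $\|\beta\|_0$ nonzero coefficients lies in $\mathcal F_{2\|\beta\|_0+1}$. The letters $c$ and $C$ denote positive constants that may change between lines and depend at most on $\delta$, unless stated otherwise.

## 3 The Lasso with Dichotomized Features

### 3.1 The Rate for Every Normalization

Define
$$
R_\delta(n,k)=\begin{cases}
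k\,(n/k)^{\frac{1-2\delta}{2-2\delta}}&\text{if }0\le\delta<\frac12,\\
k\log(en/k)&\text{if }\delta=\frac12,\\
k\,(n/k)^{2\delta-1}\log(en/k)&\text{if }\frac12<\delta<1,\\
n&\text{if }\delta\ge1.
\end{cases}
$$

**Theorem 3.1.** *For every $\delta\ge0$ and all $2\le k\le n$,*
$$
c\sigma^2R_\delta(n,k)\le\sup_{f^*\in\mathcal F_k}\operatorname E\inf_{\lambda\ge0}\|\hat f_\lambda-f^*\|^2\le\inf_{\lambda\ge0}\sup_{f^*\in\mathcal F_k}\operatorname E\|\hat f_\lambda-f^*\|^2\le C\sigma^2R_\delta(n,k).
$$
*For $\delta\ge1$, the lower bound already holds for a single feature with class balance $\lfloor n/2\rfloor/n$ and a coefficient of size at most $C\sigma$.*

In the lower bound the infimum is inside the expectation, so it covers cross-validation and every other tuning rule.

The two sides of $\delta=1/2$ fail for opposite reasons. When $\delta<1/2$, a penalty that suppresses the noise in balanced features shrinks rare features too much. When $\delta>1/2$, a penalty that suppresses the noise in rare features shrinks balanced features too much. At $\delta=1$, the error per observation no longer tends to zero.

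### 3.2 Standardization

For $\delta=1/2$, the signal need not be sparse.

**Theorem 3.2.** *Let $\delta=1/2$ and $\lambda\ge C\sigma$. For every $f^*\in\mathbb R^n$,*
$$
\operatorname E\|\hat f_\lambda-f^*\|^2\le\min_{1\le k\le n}\ \min_{f\in\mathcal F_k}\Big\{\|f-f^*\|^2+Ck\Big(\lambda^2+\sigma^2\log\frac{en}k\Big)\Big\}+C\sigma^2ne^{-c\lambda^2/\sigma^2}.
$$
*The same bound holds if $a$ and $b$ are restricted to any set of cut points containing $0$ and $n$, and $f$ is restricted to vectors that jump only at these points.*

Taking $\lambda=C\sigma\sqrt{\log n}$ gives
$$
\operatorname E\|\hat f_\lambda-f^*\|^2\le\min_{\beta_0,\beta}\big\{\|\beta_0+X\beta-f^*\|^2+C\sigma^2(1+\|\beta\|_0)\log n\big\}.
$$
One lasso fit, with a penalty level that does not depend on the signal, therefore matches the guarantee of best subset selection. The usual bound for Haar wavelet thresholding (Donoho and Johnstone, 1994) has one more logarithmic factor. The last part of the theorem covers ties, binning, and ordinal variables with arbitrarily imbalanced levels.

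The proof uses a property of binary features. Their variance $q-q^2$ defines a metric on the cut points, and their standard deviation is the square root of this metric. Taking the square root makes the triangle inequality strict by a fixed margin. This leaves room for the noise in the optimality conditions, however close together the jumps are.

A similar gap exists in compressed sensing. Total variation minimization needs about $\sqrt{kn}$ Gaussian measurements in the worst case (Cai and Xu, 2015), while $k\log^2n$ suffice for well-separated jumps (Genzel et al., 2020). Standardization removes the separation condition and one logarithm.

**Corollary 3.3.** *Let $\delta=1/2$, $k\le n$, and $f\in\mathcal F_k$. Let $Z$ be an $n'\times n$ standard Gaussian matrix with $n'\ge Ck\log(en/k)$. With probability at least $1-e^{-cn'}$, $f$ is the unique minimizer of $N(g)$ subject to $Zg=Zf$.*

### 3.3 Several Variables

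Now take $m$ ordered variables, where $m$ may exceed $n$. Each variable has its own ordering and its own set of cut points. We fit one lasso to all their standardized interval features, with the penalty in (1).

Let $\mathcal H_l$ be the span of the centered features of variable $l$, and let $N_l$ be its penalty. We assume that for some $\kappa\in(0,1]$ and $\mu\ge0$,
$$
\Big\|\sum_lh_l\Big\|^2\ge\kappa\sum_l\|h_l\|^2-\mu\Big(\sum_lN_l(h_l)\Big)^2\qquad\text{for all }h_l\in\mathcal H_l. \tag{2}
$$
This is restricted strong convexity (Negahban et al., 2012), imposed only between variables. It holds with $\kappa=1$ if features from different variables have sample correlations at most $\mu$ in absolute value. More generally, it holds if the sample correlation matrix is entrywise within $\mu/2$ of a matrix $\Gamma\succeq\kappa\operatorname{blockdiag}(\Gamma)$. Both claims follow by expanding the square in representations that attain $N_l(h_l)$.

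**Theorem 3.4.** *Suppose that (2) holds and that $f^*=\beta_0^*+X\beta^*$ with $\|\beta^*\|_0\le k$, where $k\ge1$. Let $\lambda=C\sigma\sqrt{\log(mn)}$ and $\alpha\in(0,1)$. If $\mu k\log n\le c\alpha\kappa$, then with probability at least $1-\alpha$,*
$$
\|\hat f_\lambda-f^*\|^2\le\frac{C\sigma^2k\log(mn)}{\alpha\kappa}.
$$

This is the usual fast rate. The collinearity within each variable does not enter the bound.

### 3.4 Interactions

Consider the full factorial design $[n_1]\times\dots\times[n_m]$, with $n_l\ge2$ and $n=\prod_ln_l$. For every nonempty $A\subseteq[m]$, we include all products of one centered interval feature from each variable in $A$. Following Larsson and Wallin (2025), we scale each product by $\prod_{l\in A}(q_l-q_l^2)^\delta$. The penalty level is again $\lambda n^\delta$.

Let $\mathcal G_k$ be the set of arrays that are constant on the cells of some grid with at most $k$ intervals per axis. It contains every decision tree with fewer than $k$ splits.

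**Theorem 3.5.** *Let $\delta=1/2$. There is a constant $C_m$, depending only on $m$, such that for $\lambda\ge C_m10^{3k}\sigma\sqrt{\log n}$ and every $f^*$,*
$$
\operatorname E\|\hat f_\lambda-f^*\|^2\le\min_{f\in\mathcal G_k}\|f-f^*\|^2+C_m\lambda^2(k^2\log n)^m .
$$
*For any $\delta$ and $2\le k\le n_1$, the worst-case risk over $\mathcal G_k$ is at least $c\sigma^2R_\delta(n_1,k)$ under any tuning.*

For fixed $k$ and $m$, standardization thus gives error $O(\sigma^2\log^{m+1}n)$, while every other $\delta$ gives a power of $n_1$. For the unscaled highly adaptive lasso, Fang et al. (2021) proved a nearly parametric rate for a single step under a minimum size condition. The bounds of Ortelli and van de Geer (2020) allow several steps but depend on their spacing. Theorem 3.5 has no condition on the sizes of the cells.

The exponential factor cannot be removed.

**Theorem 3.6.** *Let $\delta=1/2$, $m=2$, $k\ge3$, and $n_1,n_2\ge e^{Ck^2}$. Then*
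$$
\inf_{\lambda\ge0}\sup_{f^*\in\mathcal G_k}\operatorname E\|\hat f_\lambda-f^*\|^2\ge c\sigma^2(3/2)^{k/2}.
$$

In particular, no bound that is polynomial in $k$ and $\log n$ holds for this estimator. The limitation is specific to it, since thresholding in a tensor Haar basis does satisfy such a bound.

## 4 Discussion

For interval features, normalization decides the rate of the lasso, and standardization is the only power scaling with the optimal rate. The minimum spacing condition in the theory of the fused lasso disappears once two-sided features are included and standardized.

These findings complement those of Larsson and Wallin (2025). Their case for variance scaling concerns equal shrinkage of coefficients, and Theorem 3.1 gives its price in prediction. Their product rule for interactions gives a nearly parametric rate when it is applied to standard deviations.

Our results concern in-sample prediction under Gaussian noise of known level, and the constants are not optimized. The comparison between normalizations is a worst-case one, so a particular signal may still favor another $\delta$. We have not treated interactions outside factorial designs, and we make no claim about arbitrary binary designs.

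## A Additional Theory

By rescaling, we take $\sigma=1$ throughout the appendices. We use the convention $0^0=0$.

### A.1 The Dual Problem

We place the cut points $\mathbb Z_n$ on the circle $\mathbb T=\mathbb R/n\mathbb Z$, whose distance is $|t-t'|\in[0,n/2]$. For $d\in[0,n]$, put
$$
\rho(d)=d(n-d)/n,\qquad\omega(d)=\rho(d)^\delta,\qquad\omega(t,t')=\omega(|t-t'|).
$$
The weight of $x_{ab}$ in (1) is $\omega(a,b)$. On $[0,n/2]$, $\rho$ is increasing and concave, with $d/2\le\rho(d)\le d$. Hence $\rho(|t-t'|)$ is a metric. For $\delta\le1$, $\omega$ is concave on $[0,n]$.

Call a function $U$ on a subset of $\mathbb T$ *admissible* if $|U(t)-U(t')|\le\omega(t,t')$ on that subset. Let $\mathcal H$ be the space of vectors with sum zero. Each $u\in\mathcal H$ equals $\nabla U=(U(i)-U(i-1))_{i=1}^n$ for a function $U$ on $\mathbb Z_n$, and $\langle u,x_{ab}\rangle=U(b)-U(a)$. Linear programming duality gives
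$$
N(f)=\max_{u\in K}\langle u,f\rangle,\qquad K=\{\nabla U:U\text{ admissible on }\mathbb Z_n\},
$$
and $\partial N(f)$ is the set of maximizers. The residual $y-\hat f_\lambda$ is the projection of $y$ onto $\lambda K$, and it lies in $\lambda\partial N(\hat f_\lambda)$. For $\delta=1/2$, membership in $\lambda K$ is a multiscale constraint of the kind used by Davies and Kovac (2001); see Haltmeier et al. (2021).

Summation by parts gives $\langle\nabla U,f\rangle=\sum_{t\in\mathbb Z_n}U(t)(f_t-f_{t+1})$. For $f\in\mathcal F_k$, choose a set $S\subseteq\mathbb Z_n$ of $k$ points that contains $0$ and all jumps of $f$. Let $V$ be the restriction to $S$ of a maximizing $U$. Then
$$
\nabla U'\in\partial N(f)\quad\text{for every admissible extension }U'\text{ of }V\text{ to }\mathbb Z_n. \tag{3}
$$

The next lemma is standard; compare Oymak and Hassibi (2016).

**Lemma A.1.** *For every $f$ and every $v\in\lambda\partial N(f)$,*
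$$
\|\hat f_\lambda-f^*\|^2\le\|f-f^*\|^2+\|\varepsilon-v\|^2 .
$$
*This holds for any convex $N$, and also when the minimization is restricted to a subspace containing $f$.*

*Proof.* Write $\hat f=\hat f_\lambda$. Optimality gives $\langle y-\hat f,\hat f-f\rangle\ge\lambda N(\hat f)-\lambda N(f)\ge\langle v,\hat f-f\rangle$. Hence
$$
\|\hat f-f^*\|^2+\|\hat f-f\|^2-\|f-f^*\|^2=2\langle\hat f-f^*,\hat f-f\rangle\le2\langle\varepsilon-v,\hat f-f\rangle .
$$
The right side is at most $\|\varepsilon-v\|^2+\|\hat f-f\|^2$. ∎

### A.2 Two Extensions

Let $0\le\delta<1$, and let $V$ be admissible on $S$. The set $S$ cuts the circle into $k$ segments. Let $r(t)$ be the distance from $t$ to $S$. For a pair $t,t'$ we write
$$
d=|t-t'|,\qquad\bar r=\max\{r(t),r(t')\},\qquad D=\min\{d,\bar r\}.
$$
Let $L$ be the piecewise linear interpolant of $V$. Let $M=(U^++U^-)/2$ be the average of the two extensions of McShane (1934),
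$$
U^+(t)=\min_{a\in S}\{V(a)+\omega(t,a)\},\qquad U^-(t)=\max_{a\in S}\{V(a)-\omega(t,a)\}.
$$
Both $L$ and $M$ agree with $V$ on $S$.

**Lemma A.2.**

1. *$L$ is admissible on $\mathbb T$. If $d<\bar r$, then $|L(t)-L(t')|\le2^{\delta-1}\omega(d)$.*
2. *$|M(t)-M(t')|\le\omega(d)-cD^\delta$.*
3. *Let $e_\delta=k(n/k)^{(2\delta-1)_+}$. Then $\|\nabla L\|^2\le e_\delta$. Moreover, $\|\nabla M\|^2\le Ce_\delta$ if $\delta\ne1/2$, and $\|\nabla M\|^2\le Ck\log(en/k)$ if $\delta=1/2$.*

*Proof.* (1) Lift $S$ periodically to $\mathbb R$, and let $\xi$ be uniform on $(0,1)$. For $t$ between consecutive points $a<b$ of $S$, put $T(t)=b$ if $\xi<(t-a)/(b-a)$, and $T(t)=a$ otherwise. The map $T$ is nondecreasing, and
$$
T(t+n)=T(t)+n,\qquad \operatorname ET(t)=t,\qquad L(t)=\operatorname EV(T(t)).
$$
For $t\le t'\le t+n$, Jensen's inequality gives $|L(t')-L(t)|\le\operatorname E\,\omega(T(t')-T(t))\le\omega(t'-t)$.

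If $d<\bar r$, both points lie in one segment, of length $\ell>2d$. By concavity,
$$
|L(t)-L(t')|\le d\,\omega(\ell)/\ell\le\omega(2d)/2\le2^{\delta-1}\omega(d).
$$

(2) For $x\ge z\ge0$, the difference $(x+z)^\delta-x^\delta$ is nonincreasing in $x$, so it is at most $(2^\delta-1)z^\delta$. Since $\rho$ is a metric, we obtain the strict triangle inequality
$$
\omega(t,a)\le\omega(t,t')+\omega(t',a)-(2-2^\delta)\min\{\omega(t,t'),\omega(t',a)\}.
$$
Apply it with the point $a$ that attains $U^+(t')$. Then apply it, with $t$ and $t'$ exchanged, to the point that attains $U^-(t)$. This gives
$$
\begin{aligned}
U^+(t)-U^+(t')&\le\omega(d)-(2-2^\delta)\,\omega(\min\{d,r(t')\}),\\
U^-(t)-U^-(t')&\le\omega(d)-(2-2^\delta)\,\omega(\min\{d,r(t)\}).
\end{aligned}
$$
Average these inequalities and use $\omega(D)\ge(D/2)^\delta$. The result is symmetric in $t$ and $t'$.

(3) A segment of length $\ell$ contributes at most $\omega(\ell)^2/\ell\le\ell^{2\delta-1}$ to $\|\nabla L\|^2$. Concavity gives $\omega(x+1)-\omega(x)\le(x+1)^{\delta-1}$, so
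$$
|(\nabla M)_i|\le\big(1+\min\{r(i-1),r(i)\}\big)^{\delta-1}.
$$
The segment therefore contributes at most $2\sum_{x=1}^\ell x^{2\delta-2}$ to $\|\nabla M\|^2$. Sum over the segments, using Jensen's inequality when $\delta\ge1/2$. ∎

A mixture of the two extensions leaves room for a perturbation.

**Lemma A.3.** *There is $c_0=c_0(\delta)>0$ with the following property. Suppose that $\eta\in[0,1/2]$ and that $G:\mathbb Z_n\to\mathbb R$ satisfies*
$$
|G(t)|\le c_0\eta\,r(t)^\delta,\qquad|G(t)-G(t')|\le c_0d^\delta .
$$
*Then $(1-\eta)L+\eta M+G$ is an admissible extension of $V$.*

*Proof.* Both $L$ and $M$ are admissible. If $d\ge\bar r$, the term $\eta M$ leaves slack $c\eta\bar r^\delta$, while $|G(t)-G(t')|\le2c_0\eta\bar r^\delta$. If $d<\bar r$, the term $(1-\eta)L$ leaves slack at least $\frac12(1-2^{\delta-1})(d/2)^\delta$. In both cases the slack covers the increment of $G$ when $c_0$ is small. ∎

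### A.3 Approximating the Noise

We construct $G$ by clipping Haar coefficients of the noise. The link between Haar coefficients and Hölder norms goes back to Ciesielski (1960). Genzel et al. (2020) use a signal-dependent Haar basis for total variation.

**Proposition A.4.** *Let $k\le n$ and $f\in\mathcal F_k$.*

1. *If $\delta=1/2$ and $\lambda\ge C$, then*
$$
\operatorname E\operatorname{dist}^2(\varepsilon,\lambda\partial N(f))\le Ck\big(\lambda^2+\log(en/k)\big)+Cne^{-c\lambda^2}.
$$
2. *If $0\le\delta<1$, there is a $\lambda$ depending only on $(\delta,n,k)$ for which this expectation is at most $CR_\delta(n,k)$.*

*Proof.* Bisect each segment recursively, splitting a block $I$ into parts of sizes $\lfloor|I|/2\rfloor$ and $\lceil|I|/2\rceil$. For each block with $|I|\ge2$, let $\psi_I$ be a unit vector that is supported on $I$, is constant on its two parts, and sums to zero. These vectors and the $k$ normalized segment indicators form an orthonormal basis.

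The entries of $\psi_I$ are at most $\sqrt{2/|I|}$ in absolute value. Its partial sum function $\Psi_I$ vanishes except at the cut points interior to $I$, and
$$
|\Psi_I(t)-\Psi_I(t')|\le\sqrt2\,\min\{d,|I|\}\,|I|^{-1/2}. \tag{4}
$$
The blocks that have a given $t$ in their interior form a chain. Along it, the sizes decrease by a factor of at least $3/2$ at each step.

Given thresholds $\tau_I\ge0$, let $\bar\xi_I$ be $\langle\varepsilon,\psi_I\rangle$ clipped to $[-\tau_I,\tau_I]$, and put $G=\sum_I\bar\xi_I\Psi_I$. This function vanishes on $S$. A standard normal variable $g$ satisfies $\operatorname E(|g|-\tau)_+^2\le e^{-\tau^2/2}$, so
$$
\operatorname E\|\varepsilon-\nabla G\|^2\le k+\sum_Ie^{-\tau_I^2/2}.
$$
If $G/\lambda$ meets the conditions of Lemma A.3, then (3) yields
$$
\operatorname E\operatorname{dist}^2(\varepsilon,\lambda\partial N(f))\le3\Big(\lambda^2\|\nabla L\|^2+\lambda^2\eta^2\|\nabla M\|^2+k+\sum_Ie^{-\tau_I^2/2}\Big). \tag{5}
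$$

*The case $\delta=1/2$.* Put $j(I)=0$ if $I$ shares an endpoint with its segment, and $j(I)=j(\text{parent of }I)+1$ otherwise. A segment of length $\ell$ has at most $2\lceil\log_2\ell\rceil$ blocks with $j(I)=0$ and $|I|\ge2$. Hence at most $C2^jk\log(en/k)$ blocks have $j(I)=j$.

Take $\tau_I=\min\{j(I),c_1\lambda\}$. Summing (4) along the chains of $t$ and $t'$ gives $|G(t)-G(t')|\le Cc_1\lambda\sqrt d$. We fix $c_1$ so that this is at most $c_0\lambda\sqrt d$.

If $G(t)\ne0$, then $t$ is interior to a block $J$ with $j(J)=1$. The sibling of $J$ separates it from one end of the segment, and a child of the whole segment separates it from the other end. Both have size at least $|J|/2$, so $r(t)\ge|J|/2$. Therefore
$$
|G(t)|\le\sum_{j\ge1}j\,(2/3)^{(j-1)/2}\sqrt{2|J|}\le C\sqrt{r(t)} .
$$
Lemma A.3 thus applies with $\eta=C/\lambda$, which is at most $1/2$ for large $\lambda$. Finally,
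$$
\sum_Ie^{-\tau_I^2/2}\le Ck\log(en/k)\sum_{j\ge0}2^je^{-j^2/2}+ne^{-c_1^2\lambda^2/2}.
$$
Part 1 follows from (5) and Lemma A.2. Taking $\lambda=C\sqrt{\log(en/k)}$ gives part 2 in this case.

In the remaining cases we take $\eta=1/2$. Since $G$ vanishes on $S$, it then suffices to check that $|G(t)-G(t')|\le c_0\lambda d^\delta/2$.

*The case $1/2<\delta<1$.* Take $\tau_I=\tau=\sqrt{2\log(en/k)}$. By (4), $|G(t)-G(t')|\le C\tau\sqrt d\le C\tau d^\delta$, so we may take $\lambda=C\tau$. The last sum in (5) is at most $k$, and the claim follows.

*The case $\delta<1/2$.* Put $\ell_0=(n/k)^{1/(2-2\delta)}$ and $\theta=(1-2\delta)/4$. Take $\tau_I=(\ell_0/|I|)^\theta$ if $|I|\le\ell_0$, and $\tau_I=0$ otherwise. By (4),
$$
|G(t)-G(t')|\le C\ell_0^\theta\min\{d,\ell_0\}^{1/2-\theta}\le C\ell_0^{1/2-\delta}d^\delta,
$$
so we may take $\lambda=C\ell_0^{1/2-\delta}$. At most $2n/x$ blocks have size in $[x,2x)$. Summing over $x=2^i\ell_0$, $i\in\mathbb Z$, gives $\sum_Ie^{-\tau_I^2/2}\le Cn/\ell_0$. Thus (5) is at most $C(k\ell_0^{1-2\delta}+n/\ell_0)\le CR_\delta(n,k)$. ∎

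### A.4 A Linear Extension

The extension $M$ is not linear in $V$, so it cannot be applied to one variable at a time. For interactions we need a linear substitute. In this section $\delta=1/2$ and $\gamma=10^{-3}$.

A direct computation gives $\omega''=-1/(4\omega^3)$. For $0\le h\le d\le n/2$ with $d>0$, it follows that
$$
\omega(d)-\tfrac12\omega(d-h)-\tfrac12\omega(d+h)\ge\frac{h^2}{23\,d^{3/2}}. \tag{6}
$$
Let $d_1(t)\le\dots\le d_k(t)$ be the distances from $t$ to the points of $S$. Each $d_j$ is 1-Lipschitz, and $d_1=r$. Define
$$
\Delta_j(t)=\tfrac12L\big(t+\tfrac12d_j(t)\big)+\tfrac12L\big(t-\tfrac12d_j(t)\big)-L(t),\qquad B(t)=\sum_{j=1}^k\gamma^j\sqrt{\frac{r(t)}{d_j(t)}}\,\Delta_j(t),
$$
with $B=0$ on $S$. The function $W=L+\gamma B$ extends $V$ and is linear in $V$.

**Lemma A.5.** *If $V$ is admissible, then $|W(t)-W(t')|\le\omega(d)-\gamma^{k+2}\sqrt D$.*

*Proof.* Since $L$ is admissible, $|\Delta_j|\le\sqrt{d_j}$ and $|\Delta_j(t)-\Delta_j(t')|\le3\sqrt d$. Off $S$, the ratio $g_j=\Delta_j/\sqrt{d_j}$ therefore satisfies $|g_j|\le1$ and $|g_j(t)-g_j(t')|\le4\sqrt{d/d_j(t)}$. It follows that
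$$
|B(t)|\le\sqrt{r(t)},\qquad|B(t)-B(t')|\le5\sqrt d. \tag{7}
$$
Assume $d>0$. Suppose first that $\bar r>d/2$, say $r(t)>d/2$. Then $L(t)$ is the average of $L(t\pm d/2)$, so (6) gives $|L(t)-L(t')|\le\omega(d)-\sqrt d/92$. The claim follows from (7).

Now suppose that $\bar r\le d/2$, so that $D=\bar r$. Put $\Theta=\omega(d)-L(t')+L(t)\ge0$, and let $t\notin S$. The point of $S$ nearest to $t'$ is at distance $d_i(t)\in[d/2,3d/2]$ from $t$, for some index $i$. For $j\le i$ we have $h=d_j(t)/2\le d$. Comparing $L(t\pm h)$ with $L(t')$ gives
$$
\Delta_j(t)\ge\omega(d)-\tfrac12\omega(d-h)-\tfrac12\omega(d+h)-\Theta .
$$
By (6), $\Delta_j(t)\ge-\Theta$ for $j<i$, and $\Delta_i(t)\ge\sqrt d/368-\Theta$. For $j>i$ we use $g_j\ge-1$. Altogether,
$$
B(t)\ge\gamma^i\sqrt{r(t)}\Big(\frac1{451}-\frac\gamma{1-\gamma}\Big)-\Theta\ge\gamma^{k+1}\sqrt{r(t)}-\Theta .
$$
The last bound also holds for $t\in S$. Applying it to $-V$, with $t$ and $t'$ exchanged, gives $B(t')\le\Theta-\gamma^{k+1}\sqrt{r(t')}$. Hence
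$$
W(t')-W(t)\le\omega(d)-(1-2\gamma)\Theta-\gamma^{k+2}\sqrt{\bar r}.
$$
Exchanging $t$ and $t'$ completes the proof. ∎

For $u=\nabla U\in\mathcal H$, define $\mathcal Eu=\nabla W$, where $W$ is built from $V=U|_S$. Let $P$ be the orthogonal projection onto vectors that are constant on the segments. Then $Pu=\nabla L$ and $P\mathcal E=P$.

Call $\phi$ an *atom* if it is a centered feature $x_{ab}$ scaled to unit Euclidean norm. Put $\zeta(\phi)=\sqrt{D/d}\in[0,1]$, computed for the pair $a,b$.

**Lemma A.6.** *Every atom satisfies $N(\mathcal E^\top\phi)\le1-\gamma^{k+2}\zeta(\phi)$ and $\|(I-P)\phi\|\le3\zeta(\phi)$. Moreover, $\|\mathcal E\|^2\le Ck\log n$.*

*Proof.* We have $N(\mathcal E^\top\phi)=\max_{u\in K}\langle\mathcal Eu,\phi\rangle$. The first claim follows from Lemma A.5 and $\omega(d)\le\sqrt d$.

Moving $a$ and $b$ to their nearest points in $S$ changes the centered feature by at most $2\sqrt{\bar r}$ in norm. Thus $\|(I-P)\phi\|\le\min\{1,2\sqrt{2\bar r/d}\}\le3\zeta(\phi)$.

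For the last claim, let $\|u\|\le1$. Then $U$ is admissible by the Cauchy–Schwarz inequality, and $\int_{\mathbb T}(L')^2\le1$. The maps $t\mapsto t\pm d_j(t)/2$ are homeomorphisms of $\mathbb T$ with slopes in $[1/2,3/2]$, so $\int(\Delta_j')^2\le C$. Almost everywhere,
$$
|B'|\le r^{-1/2}+\sum_j\gamma^j|\Delta_j'|.
$$
At most $2k$ unit steps touch $S$, and by (7) each contributes at most one to $\|\nabla B\|^2$. The other steps contribute at most $\int_{\{r\ge1\}}(B')^2\le Ck\log n$. ∎

## B Proofs

### B.1 Proof of Theorem 3.1

For $\delta<1$, the upper bound follows from Lemma A.1 and Proposition A.4. For $\delta\ge1$, take $\lambda=0$, which gives $\hat f_\lambda=y$.

For the lower bound, write $R=R_\delta(n,k)$ and note that $1\le R\le Cn$. The error is $e=\hat f_\lambda-f^*=\varepsilon-\hat u$, where $\hat u\in\lambda\partial N(\hat f_\lambda)$. We choose three parameters as follows.

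| | $\ell_0$ | $\lambda_0^2$ | $\ell$ |
|---|---|---|---|
| $\delta<1/2$ | $\lceil(n/k)^{1/(2-2\delta)}\rceil$ | $\ell_0^{1-2\delta}$ | $1$ |
| $1/2\le\delta<1$ | $1$ | $(1-\delta)\log(en/k)$ | $\lfloor n/k\rfloor$ |
| $\delta\ge1$ | $1$ | $1$ | $\lfloor n/k\rfloor$ |

*Small penalties.* Take $\lfloor n/\ell_0\rfloor$ disjoint blocks of length $\ell_0$. If $\lambda\le\lambda_0$, the sum of $\hat u$ over each block is at most $\lambda_0\ell_0^\delta$ in absolute value. Hence $\|e\|^2\ge Y$, where $Y$ counts the blocks $I$ with
$$
\ell_0^{-1/2}\Big|\sum_{i\in I}\varepsilon_i\Big|\ge1+\lambda_0\ell_0^{\delta-1/2}.
$$
The variable $Y$ is binomial, and a standard normal $g$ satisfies $\Pr(|g|\ge1+x)\ge ce^{-x^2}$. In the three cases, $\operatorname EY$ is therefore at least $cn/\ell_0$, $ck(n/k)^\delta$, and $cn$. Each of these is at least $cR$. By the Paley–Zygmund inequality, $Y\ge cR$ with probability at least $c$.

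*Large penalties.* Put $k'=\lfloor k/2\rfloor$. Let $g$ be the centered indicator of $\bigcup_{j=1}^{k'}((2j-2)\ell,(2j-1)\ell]$, and take $f^*=Ag/\|g\|\in\mathcal F_k$ for some $A>0$.

Put $\delta'=\min\{\delta,1\}$ and $h=2^{-\delta}\ell^{\delta'}$. Let $U$ be piecewise linear on $[0,2k'\ell]$, equal to $0$ at even multiples of $\ell$ and to $h$ at odd multiples. Let it vanish elsewhere. For integers $d\ge1$,
$$
|U(t)-U(t')|\le h\min\{1,d/\ell\}\le2^{-\delta}d^{\delta'}\le\omega(d),
$$
so $u=\nabla U\in K$. With $\nu=h\sqrt{k'/\ell}$, we have $\|u\|=\sqrt2\,\nu$ and $\langle u,f^*\rangle\ge A\nu$. In all three cases, $\lambda_0^2\nu^2\ge cR$. Now
$$
\lambda\nu\big(A-\sqrt2\|e\|\big)\le\lambda N(\hat f_\lambda)=\langle\varepsilon-e,f^*+e\rangle\le A|\xi|+A\|e\|+\tfrac14\|\varepsilon\|^2,
$$
where $\xi=\langle\varepsilon,f^*\rangle/A$ is standard normal. For every $\lambda\ge\lambda_0$, it follows that either $\|e\|>A/4$ or
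$$
\|e\|\ge\tfrac12\lambda_0\nu-|\xi|-\frac{\|\varepsilon\|^2}{4A}.
$$

*Conclusion.* For a large constant $C_0$, the event $\{Y\ge cR,\ |\xi|\le C_0,\ \|\varepsilon\|^2\le C_0n\}$ has probability at least $c$. Take $A=C_1n/\sqrt R$ with $C_1$ large. On this event, $\inf_\lambda\|e\|\ge c\sqrt R-C_0$, which proves the bound when $R$ exceeds a constant.

For bounded $R$, use $\|e\|^2\ge n\bar\varepsilon^2$, which holds for every $\lambda$ and whose right side has mean one. Finally, for $\delta\ge1$ and $k=2$, the coefficient of the single feature is $A/\|g\|\le C$. ∎

### B.2 Proof of Theorem 3.2

Combine Lemma A.1 with part 1 of Proposition A.4.

If the cut points are restricted, the dual constraints only require admissibility on the allowed points. By Lemma A.2, every such function has an admissible extension to $\mathbb Z_n$. The restricted penalty therefore equals $N$ on the subspace of vectors that jump only at allowed points. Lemma A.1 applies to this subspace. ∎

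### B.3 Proof of Corollary 3.3

Let $\Omega$ be the set of unit vectors $h$ with $\langle u,h\rangle\le0$ for all $u\in\partial N(f)$. If $g\ne f$ and $N(g)\le N(f)$, then $(g-f)/\|g-f\|\in\Omega$.

For $h\in\Omega$, we have $\langle\varepsilon,h\rangle\le\operatorname{dist}(\varepsilon,\lambda\partial N(f))$. By Proposition A.4, the Gaussian width $w$ of $\Omega$ thus satisfies $w^2\le Ck\log(en/k)$. Gordon's theorem (see Chandrasekaran et al., 2012, Section 3) states that if $w\le\sqrt{n'-1}$, then $\ker Z$ misses $\Omega$ with probability at least $1-\exp(-(\sqrt{n'-1}-w)^2/2)$. ∎

### B.4 Proof of Theorem 3.4

As in Section B.2, $N_l$ agrees on $\mathcal H_l$ with the penalty $N$ for the ordering of variable $l$. We use $N_l$ for both. Let $f_l,\hat f_l\in\mathcal H_l$ be the true and fitted components, and put
$$
h_l=\hat f_l-f_l,\qquad e=\sum_lh_l,\qquad H^2=\sum_l\|h_l\|^2,\qquad\varepsilon^\circ=\varepsilon-\bar\varepsilon .
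$$
Then $\|\hat f_\lambda-f^*\|^2=n\bar\varepsilon^2+\|e\|^2$. Call $l$ *active* if $f_l\ne0$. The sets $S_l$ of the active variables can be chosen with sizes $k_l$ summing to at most $3k$.

Let $w_l$ be the point of $\lambda\partial N_l(f_l)$ nearest to $2\varepsilon^\circ$, and put $Q^2=\sum_l\|2\varepsilon^\circ-w_l\|^2$. By Proposition A.4, an active variable contributes at most $C\lambda^2k_l$ to $\operatorname EQ^2$.

For an inactive variable, $\partial N_l(0)$ is the whole dual ball. Its contribution is at most $4\|\varepsilon\|^2$, and it vanishes outside an event of probability $2n^2e^{-\lambda^2/8}$. By the Cauchy–Schwarz inequality, its mean is at most $1/m$. Markov's inequality now shows that, with probability at least $1-\alpha$,
$$
Q^2\le C\lambda^2k/\alpha\qquad\text{and}\qquad n\bar\varepsilon^2\le2/\alpha .
$$
We work on this event.

For any $u_l\in\partial N_l(f_l)$, the vector $v_l=(w_l+\lambda u_l)/2$ lies in $\lambda\partial N_l(f_l)$. Optimality gives $\langle\varepsilon^\circ-e,h_l\rangle\ge\langle v_l,h_l\rangle$. Summing over $l$ yields
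$$
2\|e\|^2\le QH-\lambda\sum_l\langle u_l,h_l\rangle. \tag{8}
$$
We use (8) twice. First take $u_l=\nabla L$ for active $l$, and $u_l=0$ otherwise. This gives
$$
\|e\|^2\le C\lambda\sqrt{k/\alpha}\,H. \tag{9}
$$

Next, let $U_l$ be admissible with $\langle\nabla U_l,h_l\rangle=N_l(h_l)$. For inactive $l$, take $u_l=\nabla U_l$. For active $l$, let $\tilde L$ be the linear interpolant of $U_l$ on $S_l$, and take
$$
u_l=\nabla\Big(\tfrac12L+\tfrac12M+\tfrac{c_0}4(U_l-\tilde L)\Big).
$$
This is a subgradient by Lemma A.3. By Lemma A.2,
$$
\langle u_l,h_l\rangle\ge cN_l(h_l)-C\sqrt{k_l\log n}\,\|h_l\|.
$$
Since the left side of (8) is nonnegative, we obtain $(\sum_lN_l(h_l))^2\le Ck(\log n)H^2/\alpha$. Condition (2) then gives $\|e\|^2\ge\kappa H^2/2$. Together with (9), this yields $\|e\|^2\le C\lambda^2k/(\alpha\kappa)$. ∎

### B.5 Proof of Theorem 3.5

Features belonging to different sets $A$ lie in orthogonal subspaces, so the lasso splits into one problem for each $A$. The problem for $A=\{1\}$ is (1) for $n_1$ averages with noise variance $n_1/n$, with the loss multiplied by $n/n_1$. The lower bound therefore follows from Theorem 3.1.

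Now let $\delta=1/2$ and fix $A$. Its subspace is isometric to $\mathcal H_A=\bigotimes_{l\in A}\mathcal H_l$, where $\mathcal H_l\subset\mathbb R^{n_l}$ consists of the vectors with sum zero. The projected noise $\varepsilon_A$ is standard Gaussian on $\mathcal H_A$. The penalty $N_A$ has dual ball
$$
K_A=\{u\in\mathcal H_A:|\langle u,\otimes_l\phi_l\rangle|\le1\text{ for all atoms }\phi_l\}.
$$
Expanding each factor in atoms shows that $|\langle u,\otimes_lg_l\rangle|\le\prod_lN(g_l)$ for $u\in K_A$ and $g_l\in\mathcal H_l$.

Let $f\in\mathcal G_k$ have component $f_A$, and take $u\in\partial N_A(f_A)$. Let $\mathbf P=\otimes_lP_l$ and $\mathbf E=\otimes_l\mathcal E_l$ be the operators of Section A.4 for the grid of $f$. Then $\mathbf Pf_A=f_A$ and $\mathbf{PE}=\mathbf P$.

The sum of $u$ over a grid cell is at most the square root of the size of the cell in absolute value. Hence $\|\mathbf Pu\|^2\le k^m$. Since $\mathbf E=\mathbf{EP}$, Lemma A.6 gives
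$$
\|\mathbf Eu\|^2\le C_m(k^2\log n)^m .
$$
For a product of atoms $\phi=\otimes_l\phi_l$, put $\zeta=\max_l\zeta(\phi_l)$. Lemma A.6 also gives
$$
|\langle\mathbf Eu,\phi\rangle|\le\prod_lN(\mathcal E_l^\top\phi_l)\le1-\gamma^{k+2}\zeta,\qquad\|(I-\mathbf P)\phi\|\le\sum_l\|(I-P_l)\phi_l\|\le3m\zeta .
$$
There are at most $n^2$ such products. By the assumption on $\lambda$ and a union bound, outside an event of probability $n^{-4}$ we have
$$
|\langle(I-\mathbf P)\varepsilon_A,\phi\rangle|\le\lambda\gamma^{k+2}\zeta\qquad\text{for all }\phi .
$$
When this holds, $v=\lambda\mathbf Eu+(I-\mathbf P)\varepsilon_A$ lies in $\lambda K_A$ and satisfies $\langle v,f_A\rangle=\lambda N_A(f_A)$. Thus $v\in\lambda\partial N_A(f_A)$. On the exceptional event we use $v=\lambda\mathbf Eu$, which lies in the same set. Consequently,
$$
\operatorname E\|\varepsilon_A-v\|^2\le2\lambda^2\|\mathbf Eu\|^2+2k^m+C.
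$$
Apply Lemma A.1, sum over $A$, and add one for the intercept. ∎

### B.6 Proof of Theorem 3.6

Put $J=k-1$. We construct $J$ interaction features whose dual constraints can all be tight at once, and whose second factors nearly cancel.

*The second variable.* Let $z_0=0$ and $z_j=2^j3^{J-j}$ for $1\le j\le J$. Put $S_2=\{z_0,\dots,z_J\}$ and $w_j=\omega(z_j,z_{j-1})$. Since $n_2\ge10\cdot3^J$, we have $0.9d\le\rho(d)\le d$ for all distances in $S_2$.

Among $z_0,\dots,z_j$, the closest pair is $(z_{j-1},z_j)$. Every other earlier point is at least twice as far from $z_j$ as $z_{j-1}$ is, so $\omega(z_j,z_i)\ge1.3w_j$ for $i\le j-2$. Define
$$
V_j(z_j)=w_j,\qquad V_j(z_i)=\frac{i-j+1}{10J}\,w_j\quad(i<j),
$$
and extend $V_j$ to $S_2$ by the extension $M$. By these distance bounds and part 2 of Lemma A.2:

- $V_j(z_j)-V_j(z_{j-1})=w_j$;
- $|V_j(z)-V_j(z')|\le\omega(z,z')-c$ for every other pair of distinct points in $S_2$;
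- $V_j(z_i)-V_j(z_{i-1})\ge c/J$ for $1\le i<j$.

All values of $\omega$ on $S_2$ are at most $2^J$. Put $t_0=c'4^{-J}$, with $c'\le1$ small. For $i<j$ and $0<t\le t_0$, we claim that
$$
|(V_i-tV_j)(z)-(V_i-tV_j)(z')|\le(1-t^2)\,\omega(z,z')\qquad\text{on }S_2. \tag{10}
$$
For the pair $(z_i,z_{i-1})$, the increment lies in $[0,w_i-ct/J]$, which suffices. For any other pair, it is at most $\omega(z,z')-c+t2^J$ in absolute value, which also suffices.

*The first variable.* Let $Q=\lceil2/t_0^2\rceil$ and $b_j=Q^{J+1-j}$. The assumption on $n_1$ ensures that $n_1\ge2b_1$. Put
$$
U(0,\cdot)=0,\qquad U(b_j,\cdot)=\omega(b_j)V_j .
$$
For $i<j$, the ratio $t=\omega(b_j)/\omega(b_i)$ is at most $t_0$, and
$$
(1-t^2)\,\omega(b_i)\le\sqrt{\rho(b_i)-\rho(b_j)}\le\omega(b_i,b_j).
$$
By (10), the mixed increment of $U$ over any rectangle of the grid is at most the product of the two weights in absolute value. Interpolate linearly in each coordinate and apply part 1 of Lemma A.2 twice. The mixed differences of the result form an element $u\in K_A$, where $A=\{1,2\}$.

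Let $\phi_j$ be the atom of $(0,b_j]$. Let $\chi_j$ be the signed atom with $\langle\nabla V,\chi_j\rangle=(V(z_j)-V(z_{j-1}))/w_j$ for all $V$. Put
$$
f=\sum_{j=1}^J\phi_j\otimes\chi_j\in\mathcal G_k.
$$
Since $\langle u,\phi_j\otimes\chi_j\rangle=1$ for all $j$, we have $N_A(f)=J$. Every $v\in\lambda\partial N_A(f)$ therefore satisfies
$$
\langle v,\phi_j\otimes\chi_j\rangle=\lambda\qquad\text{for all }j. \tag{11}
$$

*The risk.* Take $f^*=af$ with $a\to\infty$. The interaction residual is the projection of $af+\varepsilon_A$ onto the compact set $\lambda K_A$. Its limit points maximize $\langle\cdot,f\rangle$ over this set. By Fatou's lemma, the worst-case risk is at least
$$
\mathcal D=\operatorname E\operatorname{dist}^2(\varepsilon_A,\lambda\partial N_A(f)).
$$
Equation (11) with $j=1$ gives $\mathcal D\ge\lambda^2$.

For a second bound, let $v\in\lambda\partial N_A(f)$ and let $0\le h\le Q$ be an integer. Put $p_j(h)=w_j\langle v,x_{0h}\otimes\chi_j\rangle$, with $x_{00}=0$. By (11) and the dual constraint for $(h,b_j]$,
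$$
p_j(h)\ge\lambda w_j\big(\omega(b_j)-\omega(b_j-h)\big)\ge0 .
$$
The sum $\sum_jw_j\chi_j$ telescopes to the centered indicator of $(0,z_J]$. Hence $\sum_jp_j(h)\le\lambda\sqrt{hz_J}$, and
$$
0\le\langle v,x_{0h}\otimes\chi_1\rangle\le\lambda\theta\sqrt h,\qquad\text{where }\theta^2=(2/3)^{J-1}/0.9<1 .
$$

Suppose that $\lambda^2\le1/\theta$, and note that $1/\theta\le Q$. Taking differences in $h$ gives $|\langle v,e_h\otimes\chi_1\rangle|\le1$ for $1\le h\le1/\theta$, where $e_h$ is the $h$th coordinate vector. The vectors $e_h\otimes\chi_1$ are orthonormal, and $\langle\varepsilon_A,e_h\otimes\chi_1\rangle$ is normal with variance $1-1/n_1\ge1/2$. Therefore $\mathcal D\ge c\lfloor1/\theta\rfloor$.

If instead $\lambda^2>1/\theta$, the first bound applies. In both cases $\mathcal D\ge c/\theta\ge c(3/2)^{k/2}$. ∎
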